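# Kernel PCA at the Optimal $O(1/T^2)$ Rate in Linear Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Principal Component Analysis (PCA) on $n$ examples reduces to estimating the matrix $\widehat K$ obtained by shrinking the eigenvalues of the kernel matrix $K$ by a threshold $\lambda$. Zhang et al. (2016) proved that stochastic proximal gradient descent estimates $\widehat K$ with squared error $O(\log\log T/T)$ after $T$ iterations, using space that depends on the uncontrolled ranks of its iterates. We give a different algorithm, which evaluates one column of $K$ per iteration. Let $r$ be the rank of $\widehat K$ and $\nu=\|K-\widehat K\|_*$. After a burn-in of $\widetilde O(\nu/\lambda)$ iterations, the squared Frobenius error is $O(r\nu^2/T^2)$ with high probability, for every positive semidefinite kernel and without an eigengap. The space does not grow with $T$. For any fixed $\gamma\in(0,1/2]$, it is proportional to $n$ times the number of eigenvalues above $(1-\gamma)\lambda$. For $T$ between the burn-in and a constant fraction of $n$, and under mild conditions on $\lambda$, we prove a matching worst-case lower bound for all algorithms that access $K$ through $nT$ entries, whatever their memory.

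## Introduction

Kernel PCA extracts nonlinear features from the leading eigenpairs of an $n\times n$ kernel matrix $K$ (Schölkopf, Smola, and Müller 1998). For large $n$, this matrix is too expensive to store or even to evaluate in full. Zhang et al. (2016) proposed to estimate instead the matrix $\widehat K=\mathcal D_\lambda[K]$, where $\mathcal D_\lambda$ replaces each singular value $\sigma$ by $\max(\sigma-\lambda,0)$. Given independent unbiased estimates $\xi_t$ of $K$ with $\|\xi_t\|_F\le C$, their Stochastic Proximal Gradient Descent (SPGD) method computes

$$Z_{t+1}=\mathcal D_{\eta_t\lambda}[(1-\eta_t)Z_t+\eta_t\xi_t],\qquad \eta_t=2/t,\quad Z_1=0 .$$

Their main theorem states that, with probability at least $1-\delta$,

$$\|Z_{T+1}-\widehat K\|_F^2\le\frac8T\left[C\lambda\max_{t\le T}\sqrt{r_t}+C^2\Big(8+6\log\frac{\lceil2\log_2T\rceil}{\delta}\Big)\right],\tag{1}$$

where $r_t=\operatorname{rank}(Z_t)$. The ranks $r_t$ also determine the memory, and the theorem does not bound them.

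The $1/T$ rate is optimal for black-box strongly convex stochastic optimization (Agarwal et al. 2012). Kernel PCA offers more than a black box, because $K$ is positive semidefinite (PSD) and we may choose which columns to evaluate. Nyström methods use this to gain more accuracy per column, but their memory and their time per column grow with the accuracy. We show that this growth is unnecessary. Our approach rests on one observation:

> If an approximation $A$ satisfies $0\preceq A\preceq K$, then the error of $\mathcal D_\lambda[A]$ is controlled by the action of $K-A$ on the top eigenvectors alone. The part of $A$ that does not act on them can be discarded.

We therefore take randomly pivoted Cholesky steps and, after each one, discard a rank-one term that vanishes on the current estimate of the top eigenspace. After a burn-in, the squared error decreases as $1/T^2$, with no logarithmic factor in $T$ and with a deterministic bound on the space. The method needs access to columns of $K$, which the kernel function provides. It does not apply when only black-box estimates $\xi_t$ are available.

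Table 1 compares the costs in the simplest regime.

| Method | Time | Space |
|---|---|---|
| SPGD with random Fourier features | $\widetilde O(nd/\epsilon^2)$, if the $r_t$ stay bounded | $O(n\max_t r_t)$ |
| Nyström, standard implementation | $\widetilde O(nd/\epsilon+n/\epsilon^2)$ | $\widetilde O(n/\epsilon)$ |
| Theorem 1 | $O(nd/\epsilon)$ | $O(n)$ |
| Theorem 2 (entry access) | $\Omega(n/\epsilon)$ kernel evaluations | unrestricted |

Table 1: Cost of reaching $\|Z-\widehat K\|_F\le\epsilon n$ with probability $0.9$, for data in $\mathbb R^d$, $K_{ii}=1$, $\lambda=n/16$ and $1/n\ll\epsilon\ll1$.

## Related Work

We first discuss earlier guarantees for kernel PCA, and then the optimization techniques on which we build.

### Kernel PCA

Low-memory iterative methods include doubly stochastic gradients (Xie, Liang, and Song 2015), sketched random features (Ghashami, Perry, and Phillips 2016), and Oja's algorithm on random features (Ullah et al. 2018). Gu et al. (2026) give near-optimal gap-free bounds for Oja's algorithm with general stochastic updates. These methods average independent noise, and their general guarantees on squared error are at best of order $1/T$. Variance reduction converges linearly under an eigengap (Shamir 2015), but it needs full passes over the matrix.

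The best accuracy per column is achieved by the Nyström method (Williams and Seeger 2001). Musco and Musco (2017) prove spectral-norm bounds for ridge leverage score sampling. Swartworth and Woodruff (2025) use $O(1/\epsilon)$ columns of a bounded PSD matrix to find a vector whose Rayleigh quotient is within $\epsilon n$ of the optimum. Bhattacharjee, Musco, and Rutkowski (2026) approximate all outlying eigenvectors with residual $\epsilon\operatorname{tr}K$ from $\widetilde O(1/\epsilon)$ columns, and show that $\Omega(1/\epsilon)$ columns are necessary.

Combined with Lemma 1 below, spectral-norm Nyström bounds already give squared error $\widetilde O(1/T^2)$ from $T$ columns. However, they solve a $T\times T$ problem, and the standard implementation takes $O(nT)$ space and $O(nT^2)$ arithmetic. We obtain the rate without logarithms, in space independent of $T$ and in time linear in $T$. Our lower bound allows arbitrary entry queries and captures the dependence on $r$.

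### Stochastic Optimization

Zhang et al. (2015) note that no explicit rank bound is known for SPGD. For projected stochastic gradient descent, Garber (2020) bounds the ranks under an eigengap and a warm start, at the usual stochastic rate.

Our basic step is that of randomly pivoted Cholesky (Chen et al. 2025; Epperly 2026), which retains every column it computes. Our compressed version is related to randomized coordinate descent (Leventhal and Lewis 2010). The closest method is that of Lok and Rebrova (2025), who solve linear systems by coordinate descent on a Nyström residual, at a rate governed by the smallest nonzero eigenvalue.

We borrow several other ideas:

1. Spending half of a run on the objective value and half on the gradient norm (Nesterov 2012).
2. Reconstructing a PSD matrix from a sketch (Tropp et al. 2017).
3. Refining a subspace with inexact products (Hardt and Price 2014).
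4. For the warm start, randomized subspace iteration (Halko, Martinsson, and Tropp 2011; Gu 2015) and a geometrically decreasing regularizer (Kapralov et al. 2014).

## Algorithm

We reduce kernel PCA to a one-sided approximation problem, describe the method and its implementation, and then state the guarantees.

### Reformulation of Kernel PCA

Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $K$, and let $V_j$ hold its first $j$ orthonormal eigenvectors. For another PSD matrix $M$, we write $\lambda_i(M)$ for its $i$-th largest eigenvalue. Eigenvalues with index above $n$ are zero. We assume $0<\lambda<\lambda_1$, since $\widehat K=0$ for larger $\lambda$, and define

$$r=\operatorname{rank}(\widehat K),\qquad V=V_r,\qquad \nu=\|K-\widehat K\|_*=\sum_i\min(\lambda_i,\lambda).$$

Thus $r\lambda\le\nu\le\operatorname{tr}K$. A parameter $\gamma\in(0,1/2]$ sets the memory. It is a free choice and places no condition on $K$. Put

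$$\mu=(1-\gamma)\lambda,\qquad k=1+\#\{i:\lambda_i>\mu\},\qquad \ell=\Big\lceil\frac2\gamma\log\frac3\gamma\Big\rceil .$$

Note that $k\le1+\nu/\mu\le3\nu/\lambda$.

**Lemma 1** *Let $0\preceq A\preceq K$.*

*(a) We have $\|\mathcal D_\lambda[A]-\widehat K\|_F^2\le2\|(K-A)V\|_F^2$.*

*(b) If an orthogonal projector $Q$ commutes with $A$ and $\|AQ\|_2\le a<\lambda_j$, then $\|QV_j\|\le\|(K-A)V_j\|/(\lambda_j-a)$ in both the Frobenius and the spectral norm.*

By (a), it suffices to make $(K-A)V$ small while keeping $0\preceq A\preceq K$. We do not know $V$, but by (b), progress on this problem also improves our estimate of its span.

For a PSD matrix $M$, we use the Nyström approximation

$$\mathcal N(M,W)=MW(W^\top MW)^\dagger W^\top M=M^{1/2}PM^{1/2},\tag{2}$$

where $P$ is the orthogonal projector onto the range of $M^{1/2}W$. It satisfies $0\preceq\mathcal N(M,W)\preceq M$ and $\mathcal N(M,W)W=MW$.

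### Optimization by Compressed Cholesky Steps

The main routine is a *sweep*. Given a PSD matrix $R_0$ and an orthonormal matrix $U=[\mathbf u_1,\dots,\mathbf u_p]$, it finds $B\preceq R_0$ of rank at most $p$ with $BU\approx R_0U$.

**Algorithm 1** $\mathrm{Sweep}(R_0,U,m)$

1. Initialize $F=Y=0\in\mathbb R^{n\times p}$.
2. For $t=1,\dots,2m$:
   - Let $R=R_0-FF^\top$. Draw $i$ with probability $R_{ii}/\operatorname{tr}R$, and set $\mathbf g=R\mathbf e_i/\sqrt{R_{ii}}$. If $R=0$, set $\mathbf g=0$.
   - Update $Y\leftarrow Y+\min(1,2-t/m)\,\mathbf g(\mathbf g^\top U)$.
   - For $j=1,\dots,p$, apply a plane rotation to the pair of columns $(F_{*j},\mathbf g)$ so that $\mathbf u_j^\top\mathbf g=0$. Then discard $\mathbf g$.
3. Return $B=Y(U^\top Y)^\dagger Y^\top$.

Sweeps are applied to the residual of a coarse approximation $A_0$, which is computed once.

**Algorithm 2** Warm start

1. Set $A=0$, $\zeta=\gamma/16$, $J=\lceil\log_2(\operatorname{tr}K/\mu)\rceil$ and $\delta_0=\delta/(2(J+2)^2)$.
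2. For $\beta=2^J\mu,\,2^{J-1}\mu,\dots,\mu$:
   - Set to zero the eigenvalues of $A$ that are at most $\beta$. Let $R=K-A$. If $R=0$, go to Step 3.
   - Set $b=1+\operatorname{tr}R/\beta$, $m=\lceil3b\zeta^{-2}\log(8b/\delta_0)\rceil$ and $q=\lceil10\zeta^{-1}\log(2m/\delta_0)\rceil$.
   - Draw $i_1,\dots,i_m$ independently with probabilities $R_{ii}/\operatorname{tr}R$. Form the diagonal matrix $S=\frac{\operatorname{tr}R}{m}\sum_j\mathbf e_{i_j}\mathbf e_{i_j}^\top/R_{i_ji_j}$.
   - For $p=1,2,4,\dots$, draw a standard Gaussian $\Omega\in\mathbb R^{n\times p}$ and set $W=(SR)^qS^{1/2}\Omega$. Stop when $\lambda_p(\mathcal N(R,W))\le\beta$.
   - Update $A\leftarrow A+\mathcal N(R,W)$.
3. Return $A_0=A$.

The full method runs in stages of doubling length. The working subspace is pruned at the start of each stage.

**Algorithm 3** Kernel PCA by compressed Cholesky steps

**Input:** the number of iterations $T$, the threshold $\lambda$, and parameters $\gamma,\delta$

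1. Compute $A_0$ by Algorithm 2, and set $A=A_0$.
2. For stage $s=1,2,\dots$ and sweep $j=1,\dots,\ell$:
   - Let $U$ hold orthonormal eigenvectors of $A$ for all eigenvalues above $\mu$ if $j=1$, and for all positive eigenvalues if $j>1$.
   - Set $A\leftarrow A_0+\mathrm{Sweep}(K-A_0,U,2^s)$.
3. When $T$ columns of $K$ have been evaluated, stop. Return the matrix $A$ from the last completed stage, together with $Z=\mathcal D_\lambda[A]$.

The warm start counts as stage $0$. If it is unfinished, the output is zero.

### Implementation Issues

An *iteration* is one evaluation of a column of $K$, and repeated evaluations are counted again. The diagonal is read once. We work in exact arithmetic, charge $O(d)$ for a kernel evaluation, and do not count the storage of the data. Residuals are never formed, and all low-rank matrices are stored as factors.

In Algorithm 2, $\mathcal N(R,W)\preceq K$ and $\lambda_k\le\mu\le\beta$, so the doubling stops with $p<2k$. Since $k\le2^J$, there are at most $J+1$ trials per level. After truncation, $A$ has rank below $k$. Hence its rank is always below $3k$. Every matrix multiplied by $R$ has at most $m$ nonzero rows. A trial therefore uses at most $(q+1)m$ iterations of cost $O(n(d+k))$, plus $O(nk^2)$ operations.

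In Algorithm 3, each stage starts with fewer than $k$ columns in $U$, and each sweep adds at most $\operatorname{rank}(A_0)$ to this number. All ranks are thus at most $4k\ell$, and the space is always $O(nk\ell)$. A rotation costs $O(n)$, so an iteration costs $O(n(d+k\ell))$. Each sweep needs a further $O(nk^2\ell^2)$ operations for factorizations.

### Theoretical Guarantee

For a sufficiently large absolute constant $c$, define

$$L=\log\frac{\operatorname{tr}K}{\gamma\lambda\delta},\qquad T_*=\frac{c\,\nu L^4}{\gamma^3\lambda},\qquad \epsilon_T(\omega)=\frac{384\,\ell}{\gamma}\cdot\frac\nu T\log\frac{100\,\omega\ell}{\delta}.$$

**Theorem 1** *Let $K$ be PSD, $0<\lambda<\lambda_1$, $\gamma\in(0,1/2]$, $\delta\in(0,1)$ and $T\ge T_*$. Algorithm 3 always uses $O(nk\ell)$ space. Each of the following holds with probability at least $1-\delta$.*

*(a) The running time is $O(nT(d+k\ell))$, and $\|Z-\widehat K\|_F^2\le2r\,\epsilon_T(1)^2$. In particular, for fixed $\gamma$,*

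$$\|Z-\widehat K\|_F^2=O\left(\frac{r\,\nu^2\log^2(e/\delta)}{T^2}\right).$$

*(b) For all $j\le r$, with $U_j$ holding the first $j$ eigenvectors of $A$,*

$$0\le\lambda_j-\lambda_j(A)\le\epsilon_T(r),\qquad(\lambda_j-\lambda_{j+1})\,\|(I-U_jU_j^\top)V_j\|_2\le\epsilon_T(r).$$

If $\lambda_{r+1}\le(1-\gamma)\lambda$ for a fixed $\gamma$, the space is $O(nr)$, the size of the factored answer. The next theorem shows that more memory would not improve the worst-case rate.

**Theorem 2** *Let $n,r,T$ be positive integers with $n\ge130T$, and suppose*

$$\max\{n/T,\ 11\log_2(8n)\}\le\lambda\le n/(16r).$$

*Consider any adaptive randomized algorithm that accesses $K$ only through its diagonal and at most $nT$ other entries. There is a PSD matrix $K$ with unit diagonal, $\lambda_r\ge2\lambda$ and $\lambda_{r+1}\le\lambda/10$, on which the output satisfies*

$$\|Z-\widehat K\|_F^2\ge10^{-8}\,\frac{rn^2}{T^2}\ge10^{-8}\,\frac{r\nu^2}{T^2}$$

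*with probability at least $1/4$.*

For fixed $\gamma$ and $\delta$ and for $T\ge T_*$, Algorithm 3 matches this bound up to a constant, using $O(nr)$ space on these matrices. All proofs are in the supplementary material below.

## Comparison with SPGD

Our comparison is analytical, and we report no experiments. The following result relates the parameters in (1) to ours.

**Proposition 1** *Suppose the estimates $\xi_t$ used by SPGD have rank at most $a$. Then $C^2\ge\nu^2/a$, and almost surely $\sup_t(r_t+a)\ge\nu/\lambda\ge k/3$.*

Take $\gamma=1/2$. SPGD stores factors with $r_t+a$ columns, so our space is at most a constant times its peak space over an indefinite run. Our space is much smaller when $\nu$ comes mostly from eigenvalues below $\lambda/2$.

In the cost model of Zhang et al. (2016), a rank-$a$ estimate costs as much as $a$ columns. After $T/a\ge2$ steps, the right side of (1) is at least $48\nu^2\log(e/\delta)/T$. The bound in Theorem 1 is smaller by a factor $\Omega(T/(r\log(e/\delta)))$. This factor is $\Omega(1)$ at $T=T_*$ and grows linearly afterwards.

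## Conclusions

With access to columns of the kernel matrix, $\widehat K$ can be estimated with squared error $O(r\nu^2/T^2)$ after a burn-in, in space that does not depend on the accuracy. In the range covered by Theorem 2, no method using the same number of entries has a better worst-case rate. We have not optimized the constants or the logarithms in the burn-in. It remains open whether the same rate is possible in $O(nr)$ space when many eigenvalues lie just below $\lambda$.

## Supplementary Material

We use two results from Tropp (2015).

**Fact 1** (Corollary 3.4.2, a consequence of Lieb's theorem). For a fixed symmetric $H$ and a bounded random symmetric $X$, $\mathrm E\operatorname{tr}\exp(H+X)\le\operatorname{tr}\exp(H+\log\mathrm Ee^X)$.

**Fact 2** (Theorem 7.7.1). Let $X_j$ be independent, centered, symmetric matrices with $\|X_j\|_2\le b$ and $\sum_j\mathrm EX_j^2\preceq M$. Put $v=\|M\|_2$. For $x\ge\sqrt v+b/3$,

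$$\Pr\Big[\lambda_{\max}\Big(\sum_jX_j\Big)\ge x\Big]\le\frac{4\operatorname{tr}M}{v}\exp\Big(-\frac{x^2/2}{v+bx/3}\Big).$$

We also use a consequence of eigenvalue monotonicity:

$$0\preceq R\preceq K\ \text{ and }\ \|R\|_2\le x\quad\Longrightarrow\quad\operatorname{tr}R\le\sum_i\min(\lambda_i,x).\tag{3}$$

To treat both parts of Theorem 1 together, let $|X|$ denote one of two norms on $n\times r$ matrices. Either $|X|=\|X\|_F/\sqrt r$ and $\omega=1$, or $|X|=\|X\|_2$ and $\omega=r$. In both cases $|V|=1$ and $|MX|\le\|M\|_2|X|$.

### Proof of Theorem 1

We need the following two lemmas, which are proved afterwards.

**Lemma 2** *The warm start satisfies $0\preceq A_0\preceq K$. With probability at least $1-\delta/2$, it uses at most $T_*/2$ iterations and $\|K-A_0\|_2\le(1-\gamma/2)\lambda$.*

**Lemma 3** *Let $R_0\succeq0$. The output of $\mathrm{Sweep}(R_0,U,m)$ satisfies $0\preceq B\preceq R_0$. Suppose also that $\operatorname{tr}R_0\le\nu$, and fix $X\in\mathbb R^{n\times r}$ with $\|X\|_2\le1$ and columns in the range of $U$. For $\delta'\in(0,1)$, with probability at least $1-\delta'$,*

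$$|(R_0-B)X|\le\frac{4\nu}m\log\frac{2e\omega}{\delta'}.$$

Condition on a warm start for which the event in Lemma 2 holds, and put $R_0=K-A_0$. By (3), $\operatorname{tr}R_0\le\nu$. By Lemma 3, every later $A$ satisfies $A_0\preceq A\preceq K$, so $\|K-A\|_2\le(1-\gamma/2)\lambda$.

Charge one iteration to every step of a sweep. The number $N$ of completed stages is then fixed. Stages $1,\dots,N+1$ together need fewer than $\ell2^{N+3}$ iterations, and at least $T/2$ are available. Hence

$$2^{-N}\le16\ell/T.\tag{4}$$

For each sweep of stage $s\le N$, apply Lemma 3 conditionally on the past, with $X=UU^\top V$ and $\delta'=\delta\,2^{-(N-s+2)}/\ell$. These failure probabilities sum to at most $\delta/2$. Outside the failure events, a sweep of stage $s$ that changes $A$ to $A'$ satisfies

$$|(K-A')V|\le\chi_s+(1-\gamma/2)\lambda\,|(I-UU^\top)V|,$$

where

$$\chi_s=\frac{4\nu}{2^s}\Big(\log\frac{8e\omega\ell}\delta+(N-s)\log2\Big).$$

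By Lemma 1(b), $|(I-UU^\top)V|$ is at most $|(K-A)V|/(\gamma\lambda)$ in the first sweep of a stage, and at most $|(K-A)V|/\lambda$ in the others. Let $\Delta_s$ be the value of $|(K-A)V|$ after stage $s$. Composing the $\ell$ sweeps gives

$$\Delta_s\le\frac{(1-\gamma/2)^\ell}{\gamma}\Delta_{s-1}+\frac2\gamma\chi_s\le\frac13\Delta_{s-1}+\frac2\gamma\chi_s .$$

We have $\Delta_0\le\lambda\le\nu$. Since $\sum_{j\ge0}(2/3)^j=3$ and $\sum_{j\ge0}j(2/3)^j=6$,

$$\Delta_N\le\frac\nu{3^N}+\frac{24\nu}{\gamma2^N}\log\frac{32e\omega\ell}\delta\le\frac{24\nu}{\gamma2^N}\log\frac{100\,\omega\ell}\delta\le\epsilon_T(\omega),$$

where the last step uses (4).

For the Frobenius norm, Lemma 1(a) now gives the error bound in (a).

For the spectral norm, $A\preceq K$ and the Courant–Fischer theorem give

$$\lambda_j\ge\lambda_j(A)\ge\lambda_{\min}(V_j^\top AV_j)\ge\lambda_j-\epsilon_T(r).$$

The subspace bound in (b) is trivial if $\lambda_j=\lambda_{j+1}$. Otherwise it follows from Lemma 1(b) with $Q=I-U_jU_j^\top$ and $a=\lambda_{j+1}$.

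The space and the cost of an iteration were bounded in Implementation Issues. There are $O(L^2)$ warm-start trials and $O(\ell\log T)$ sweeps, so the remaining work is $O(nk^2L^2+nk^2\ell^3\log T)$. This is $O(nk\ell T)$ for $T\ge T_*$, because $k\le3\nu/\lambda$, $\ell^2=O(\gamma^{-3})$ and $\log T_*=O(L)$. ∎

**Uncentered data.** Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$. To estimate $\mathcal D_\lambda[\Pi K\Pi]$, run the warm start and the sweeps on $K$, but compute $U$ and the output from $\Pi A\Pi$. Let $r$ and $V$ refer to $\Pi K\Pi$. Then $\Pi V=V$, $0\preceq\Pi A\Pi\preceq\Pi K\Pi$, and $|\Pi(K-A)\Pi V|\le|(K-A)V|$. The proof above therefore applies, with Lemma 1 used for the centered pair and with $\nu$, $k$ and $T_*$ defined from $K$.

### Proof of Lemma 1

Write $R=K-A$ and $\Lambda_j=\operatorname{diag}(\lambda_1,\dots,\lambda_j)$.

(a) Let $P=I-VV^\top$ and

$$K'=K-PRP=V\Lambda_rV^\top+PAP .$$

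Since $0\preceq PAP\preceq PKP\preceq\lambda P$, we have $\mathcal D_\lambda[K']=\widehat K$. The map $\mathcal D_\lambda$ is the proximal map of $\lambda\|\cdot\|_*$ (Cai, Candès, and Shen 2010), so it is nonexpansive in the Frobenius norm. Thus

$$\|\mathcal D_\lambda[A]-\widehat K\|_F^2\le\|R-PRP\|_F^2=\|RV\|_F^2+\|V^\top RP\|_F^2\le2\|RV\|_F^2 .$$

(b) The identity $QV_j=(QRV_j+AQ\cdot QV_j)\Lambda_j^{-1}$ gives $\lambda_j\|QV_j\|\le\|RV_j\|+a\|QV_j\|$. ∎

### Proof of Lemma 2

The relation $0\preceq A\preceq K$ is preserved by truncation and by adding $\mathcal N(K-A,W)$. Fix a level $\beta$, condition on the past, and put $H=R^{1/2}SR^{1/2}$.

*Step 1: sampling.* Define

$$\mathbf y_j=\sqrt{\operatorname{tr}R/R_{i_ji_j}}\;(R+\beta I)^{-1/2}R^{1/2}\mathbf e_{i_j}.$$

Then $\|\mathbf y_j\|_2^2\le b$. The matrix $M_0=\mathrm E\,\mathbf y_j\mathbf y_j^\top=R(R+\beta I)^{-1}$ has norm at most $1$ and trace at most $b-1$. Raising its largest eigenvalue to $1$ gives a matrix $M_1\succeq M_0$ with norm $1$ and trace at most $b$.

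The matrices $X_j=\mathbf y_j\mathbf y_j^\top-M_0$ satisfy $\|X_j\|_2\le b$ and $\sum_j\mathrm EX_j^2\preceq mbM_1$. Since $m\ge6b/\zeta^2$, Fact 2 applies to $\pm X_j$ with $x=\zeta m$. Except with probability $8b\exp(-\zeta^2m/(3b))\le\delta_0$, we obtain

$$-\zeta(R+\beta I)\preceq H-R\preceq\zeta(R+\beta I).\tag{5}$$

*Step 2: subspace iteration.* Fix $S$ and a trial $p$. Let $P$ project onto the range of $R^{1/2}W=H^qR^{1/2}S^{1/2}\Omega$, and let $Q=I-P$. We claim that, except with probability $\delta_0$,

$$\|QHQ\|_2\le(1+\zeta)\lambda_p(PHP).\tag{6}$$

Let $u=\operatorname{rank}H\le m$. If $p\ge u$, then $QHQ=0$ almost surely. Otherwise take a compact singular value decomposition $R^{1/2}S^{1/2}=E\Sigma^{1/2}E'^\top$, with $\Sigma=\operatorname{diag}(h_1,\dots,h_u)$ in decreasing order. Split the standard Gaussian matrix $E'^\top\Omega$ into its first $p$ rows $\Omega_1$ and the remaining rows $\Omega_2$. Split vectors $\mathbf z\in\mathbb R^u$ in the same way. Put $\Theta=\Omega_2\Omega_1^{-1}$ and $\Gamma=1+\|\Theta\|_2^2$.

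A unit vector in the range of $P$ has the form $\mathbf y=E\Sigma^{q+1/2}\mathbf z$ with $\mathbf z_2=\Theta\mathbf z_1$. Using Jensen's inequality in the last step,

$$1\ge h_p^{2q+1}\|\mathbf z_1\|_2^2\ge\frac{h_p^{2q+1}}\Gamma\|\mathbf z\|_2^2\ge\frac{h_p^{2q+1}}\Gamma(\mathbf y^\top H\mathbf y)^{-(2q+1)} .$$

For a unit vector $\mathbf y$ in the range of $Q$, the vector $\mathbf z=\Sigma^{q+1/2}E^\top\mathbf y$ satisfies $\mathbf z_1=-\Theta^\top\mathbf z_2$. By Jensen's inequality again,

$$(\mathbf y^\top H\mathbf y)^{2q+1}\le\|\mathbf z\|_2^2\le\Gamma\|\mathbf z_2\|_2^2\le\Gamma h_p^{2q+1}.$$

Together, these give $\|QHQ\|_2\le\Gamma^{1/q}\lambda_p(PHP)$.

It remains to bound $\Gamma$. By Markov's inequality, $\|\Omega_2\|_F^2\le2m^2/\delta_0$ except with probability $\delta_0/2$. Each row of $\Omega_1^{-1}$ has norm equal to the reciprocal of the distance from one column of $\Omega_1$ to the span of the others. This distance is the absolute value of a standard normal variable, so it is below $x$ with probability at most $x$. Taking $x=\delta_0/(2m)$ gives $\|\Omega_1^{-1}\|_F^2\le4m^3/\delta_0^2$ except with probability $\delta_0/2$. Hence $\Gamma\le(2m/\delta_0)^5$ and $\Gamma^{1/q}\le e^{\zeta/2}\le1+\zeta$, which proves (6).

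*Step 3: accuracy.* There are at most $J+1$ levels, each with at most $J+1$ trials. So (5) and (6) hold throughout with probability at least $1-\delta/2$. Assume this event.

At the accepted trial, (2) gives $\lambda_p(PRP)=\lambda_p(\mathcal N(R,W))\le\beta$. By (5), $\lambda_p(PHP)\le(1+2\zeta)\beta$. Combining (2), (5) and (6),

$$\|R-\mathcal N(R,W)\|_2=\|QRQ\|_2\le\frac{(1+\zeta)(1+2\zeta)+\zeta}{1-\zeta}\,\beta\le(1+8\zeta)\beta=(1+\gamma/2)\beta .$$

At the last level, this is at most $(1+\gamma/2)\mu\le(1-\gamma/2)\lambda$. If the algorithm exits early, then $A_0=K$.

*Step 4: cost.* At the start of level $\beta$, the residual has norm at most $2.5\beta$. This follows from Step 3 for the previous level, or from $\operatorname{tr}K\le\beta$ at the first level. After truncation, $\|R\|_2\le4\beta$. Since $\beta\ge\lambda/2$, (3) gives $b\le1+4\nu/\lambda\le5\nu/\lambda$. Therefore $m=O(\gamma^{-2}L\nu/\lambda)$, $q=O(L/\gamma)$ and $J=O(L)$. The total number of iterations is $O(\gamma^{-3}L^4\nu/\lambda)$, which is at most $T_*/2$ for large enough $c$. ∎

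### Proof of Lemma 3

We first prove two facts about decreasing matrix processes. We write $\mathrm E_t$ for expectation conditional on the history up to time $t$. The first proof uses the supermartingale method of Tropp (2011).

**Lemma 4** *Let $\Phi_0\succeq\dots\succeq\Phi_m\succeq0$ be adapted $\omega\times\omega$ matrices. With probability at least $1-\delta'$,*

$$\Big\|\sum_{t<m}\mathrm E_t[\Phi_t-\Phi_{t+1}]\Big\|_2\le2\|\Phi_0\|_2\log\frac{e\omega}{\delta'} .$$

*Proof.* Condition on time $0$. The case $\Phi_0=0$ is trivial, so rescale to $\|\Phi_0\|_2=1$. Let $D_t=\Phi_t-\Phi_{t+1}$. Since $0\preceq D_t\preceq I$, we have $e^{-D_t}\preceq I-D_t/2$. Operator monotonicity of the logarithm then gives $\log\mathrm E_te^{-D_t}\preceq-\mathrm E_tD_t/2$.

By Fact 1, the process $\operatorname{tr}\exp\sum_{t<j}(\mathrm E_tD_t/2-D_t)$ is a supermartingale in $j$ with initial value $\omega$. Because $\sum_tD_t\preceq I$,

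$$\mathrm E\exp\Big(\frac12\Big\|\sum_{t<m}\mathrm E_tD_t\Big\|_2-1\Big)\le\omega .$$

Markov's inequality completes the proof. ∎

**Lemma 5** *Let $M_0\succeq\dots\succeq M_{2m}\succeq0$ and $G_0,\dots,G_{2m-1}$ be adapted symmetric $\omega\times\omega$ matrices with*

$$\nu\,\mathrm E_t[M_t-M_{t+1}]\succeq G_t\succeq M_t^2 .$$

*Put $\alpha=\log(2e\omega/\delta')$. With probability at least $1-\delta'$, we have $\big\|\frac1m\sum_{t=m}^{2m-1}G_t\big\|_2\le(4\nu\alpha/m)^2$.*

*Proof.* Let $x=8\nu\alpha/m$, $N_t=(M_t+xI)^{-1}$ and $\Phi_t=I-xN_t=M_tN_t$. The matrices $\Phi_t$ decrease and lie between $0$ and $I$. The identity

$$N_{t+1}-N_t-N_t(M_t-M_{t+1})N_t=(N_{t+1}-N_t)N_{t+1}^{-1}(N_{t+1}-N_t)\succeq0$$

implies $\mathrm E_t[\Phi_t-\Phi_{t+1}]\succeq(x/\nu)\Phi_t^2$.

Suppose $\|M_m\|_2>x$. Then some unit vector $\mathbf y$ has $\mathbf y^\top\Phi_m\mathbf y>1/2$. By monotonicity, $\mathbf y^\top\Phi_t^2\mathbf y\ge(\mathbf y^\top\Phi_t\mathbf y)^2>1/4$ for all $t\le m$. Hence

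$$\Big\|\sum_{t<m}\mathrm E_t[\Phi_t-\Phi_{t+1}]\Big\|_2>\frac{mx}{4\nu}=2\alpha .$$

By Lemma 4, this has probability at most $\delta'/2$.

Next apply Lemma 4 to $M_m,\dots,M_{2m}$. Except with probability $\delta'/2$, it gives $\|\sum_{t=m}^{2m-1}G_t\|_2\le2\nu\alpha\|M_m\|_2$. Substituting $\|M_m\|_2\le x$ proves the lemma. ∎

We now prove Lemma 3. Let $F_t$ be the factor after step $t$ of the sweep, and let $R_t=R_0-F_tF_t^\top$.

*The rotations.* We claim that $U^\top F$ stays lower triangular. Just before the $j$-th rotation, both $F_{*j}$ and $\mathbf g$ are orthogonal to $\mathbf u_1,\dots,\mathbf u_{j-1}$. The rotation preserves these relations and makes $\mathbf g$ orthogonal to $\mathbf u_j$. This proves the claim by induction, and it shows that the discarded vector $\tilde{\mathbf g}$ satisfies $U^\top\tilde{\mathbf g}=0$.

Rotations also preserve $FF^\top+\mathbf g\mathbf g^\top$. Writing $\mathbf g_{t+1}$ for the vector drawn in step $t+1$, we get

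$$R_{t+1}=R_t-\mathbf g_{t+1}\mathbf g_{t+1}^\top+\tilde{\mathbf g}_{t+1}\tilde{\mathbf g}_{t+1}^\top .\tag{7}$$

Since $\mathbf g_{t+1}\mathbf g_{t+1}^\top=\mathcal N(R_t,\mathbf e_i)\preceq R_t$, induction gives $0\preceq R_t\preceq R_0$.

*The output.* Let $\bar R=\frac1m\sum_{t=m}^{2m-1}R_t$. By (7), $(R_0-R_t)U=\sum_{j\le t}\mathbf g_j\mathbf g_j^\top U$. Averaging over $t$ shows that the final $Y$ equals $(R_0-\bar R)U$. Thus $B=\mathcal N(R_0-\bar R,U)$. It follows that $0\preceq B\preceq R_0$ and $(R_0-B)X=\bar RX$.

*The rate.* If $R_t\ne0$, the sampling rule gives

$$\mathrm E_t[\mathbf g_{t+1}\mathbf g_{t+1}^\top]=R_t^2/\operatorname{tr}R_t\succeq R_t^2/\nu .$$

The resulting inequality is trivial if $R_t=0$. Put $M_t=X^\top R_tX$ and $G_t=X^\top R_t^2X$. By (7), $M_t-M_{t+1}=X^\top\mathbf g_{t+1}\mathbf g_{t+1}^\top X\succeq0$, so $\nu\,\mathrm E_t[M_t-M_{t+1}]\succeq G_t$. Also $G_t\succeq M_t^2$, because $XX^\top\preceq I$.

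Lemma 5 therefore applies to $(M_t,G_t)$ with $\omega=r$. It also applies to the scalars $(\operatorname{tr}M_t/r,\operatorname{tr}G_t/r)$ with $\omega=1$, since $(\operatorname{tr}M_t/r)^2\le\operatorname{tr}(M_t^2)/r$. Finally, convexity of the squared Euclidean norm gives

$$X^\top\bar R^2X\preceq\frac1m\sum_{t=m}^{2m-1}G_t .$$

Taking the spectral norm or the normalized trace proves the two cases of the lemma. ∎

### Proof of Theorem 2

We construct a distribution over matrices. We show that, for every deterministic algorithm, with probability at least $1/4$ the matrix has the stated spectrum and the error is large. Averaging over the random bits of a randomized algorithm then gives the theorem.

*The distribution.* The assumptions imply $r\le T$, so we can choose a multiple $q$ of $r$ in $[64T,65T]$. Put $s=\lfloor n/(2q)\rfloor\ge1$ and $N=qs/r$. Then

$$s\ge\frac n{260T},\qquad\frac n{4r}\le N\le\frac n{2r},\qquad\lambda\le\frac N4 .$$

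Divide $q$ colors into $r$ groups of equal size. Take mutually orthonormal vectors $\mathbf a_G$, one for each group, and $\mathbf b_c$, one for each color. There are two kinds of points.

1. Each color $c$ in group $G$ has $s$ *anchor* points at fixed indices, with feature vector $(\mathbf a_G+\mathbf b_c)/\sqrt2$. Each group thus has $N$ anchors.
2. Each remaining point $j$ is *hidden*. It has feature vector $\sigma_j\mathbf b_{c_j}$, where all colors $c_j$ and signs $\sigma_j$ are independent and uniform. There are at least $n/2$ hidden points.

Let $K$ be the Gram matrix. It is PSD with unit diagonal.

The number $h_c$ of hidden points of color $c$ is binomial with mean at most $n/q\le\lambda/64$. The Chernoff bound gives

$$\Pr[h_c\ge\lambda/11]\le(11e/64)^{\lambda/11}\le2^{-\lambda/11}\le1/(8n).$$

Call the coloring *good* if $h_c<\lambda/11$ for all $c$. Since $q\le n/2$, this has probability at least $15/16$.

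*The target for a good coloring.* First let all signs be positive. The matrix $K$ has one diagonal block per group, of the form

$$\tfrac12\mathbf 1_G\mathbf 1_G^\top+\sum_{c\in G}\mathbf z_c\mathbf z_c^\top .$$

Here $\mathbf 1_G$ indicates the anchors of the group. The vector $\mathbf z_c$ equals $1/\sqrt2$ on anchors of color $c$, equals $1$ on hidden points of color $c$, and is zero elsewhere. The $\mathbf z_c$ have disjoint supports, and

$$\|\mathbf z_c\|_2^2=s/2+h_c\le\lambda/256+\lambda/11\le\lambda/10 .$$

Each block therefore has one eigenvalue $\theta\in[N/2,3N/4]$, with $\theta\ge2\lambda$, and all its other eigenvalues are at most $\lambda/10$. This is the spectrum claimed in the theorem.

Let $\mathbf v\ge0$ be the unit Perron vector of a block, and let $w=\mathbf 1_G^\top\mathbf v$. From $\theta\le w^2/2+\lambda/10$ we get $w^2\ge N/2$. For an anchor $i$, we have $\theta v_i\ge w/2$, so $v_i\ge\sqrt{2/(9N)}$. For a hidden point $j$, the $s$ anchors of its color give $\theta v_j\ge(s/\sqrt2)\sqrt{2/(9N)}$. Hence, for $i$ and $j$ in the same block,

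$$\widehat K_{ji}=(\theta-\lambda)v_jv_i\ge\frac{s}{9\sqrt2\,N}.$$

Let $\mathbf w_j$ be row $j$ of $\widehat K$ restricted to the anchors. Summing over the $N$ anchors of the block,

$$\|\mathbf w_j\|_2^2\ge\frac{s^2}{162N}.\tag{8}$$

General signs conjugate both $K$ and $\widehat K$ by a diagonal sign matrix. This preserves the spectrum and multiplies $\mathbf w_j$ by $\sigma_j$.

*What the algorithm sees.* Call a hidden point $j$ *touched* if some off-diagonal query involving $j$ returns a nonzero value. Let $n_j$ be the number of off-diagonal queries involving $j$.

Condition on all signs and on all colors except $c_j$. An off-diagonal entry involving $j$ is nonzero exactly when the two colors agree, and no other entry depends on $c_j$. While $j$ is untouched and has appeared in fewer than $q/2$ queries, $c_j$ is conditionally uniform on at least $q/2$ colors. The next query involving $j$ then touches it with probability at most $2/q$. Therefore

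$$\Pr[j\text{ is touched}]\le\frac2q\mathrm En_j+\Pr[n_j\ge q/2]\le\frac4q\mathrm En_j .$$

Since $\sum_jn_j\le2nT$, the expected number of touched points is at most $n/8$. By Markov's inequality, at least $n/8$ hidden points are untouched with probability at least $2/3$. Let $\mathcal E$ be the event that this occurs and the coloring is good. Then $\Pr[\mathcal E]\ge2/3-1/16>1/2$.

*Symmetry.* Flipping the signs of all untouched points changes no answer to a query. This map is therefore a measure-preserving involution of $\mathcal E$ that leaves the output $Z$ unchanged. It replaces $\mathbf w_j$ by $-\mathbf w_j$ for each untouched $j$.

For every $\mathbf z$, we have $\|\mathbf z-\mathbf w_j\|_2^2+\|\mathbf z+\mathbf w_j\|_2^2\ge2\|\mathbf w_j\|_2^2$. By (8), at least one matrix of each pair satisfies

$$\|Z-\widehat K\|_F^2\ge\frac n8\cdot\frac{s^2}{162N}\ge\frac{rs^2}{648}\ge10^{-8}\,\frac{rn^2}{T^2}.$$

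This happens with probability at least $\Pr[\mathcal E]/2>1/4$. Finally, $\nu\le\operatorname{tr}K=n$. ∎

### Proof of Proposition 1

A matrix of rank at most $a$ has trace at most $\sqrt a$ times its Frobenius norm. Hence $\nu\le\operatorname{tr}K=\mathrm E\operatorname{tr}\xi_t\le\sqrt a\,C$.

By the definition of shrinkage, the SPGD update can be written as

$$Z_{t+1}=(1-\eta_t)Z_t+\eta_t(\xi_t-H_t),\qquad\|H_t\|_2\le\lambda,\quad\operatorname{rank}H_t\le r_t+a .$$

Multiply by $t(t-1)$ and sum over $t$. For $T\ge2$, this gives $Z_{T+1}=\sum_{t\le T}w_t(\xi_t-H_t)$, where the weights $w_t=2(t-1)/(T(T-1))$ sum to one. Taking traces,

$$\lambda\sup_t(r_t+a)\ge\sum_{t\le T}w_t\operatorname{tr}\xi_t-\operatorname{tr}Z_{T+1}.$$

The weighted sum has mean $\operatorname{tr}K$ and variance $O(1/T)$. By (1) with $r_t\le n$, $Z_{T+1}$ converges to $\widehat K$ in probability. So the right side converges in probability to $\operatorname{tr}K-\operatorname{tr}\widehat K=\nu$, and it converges almost surely along a subsequence. Together with $k\le3\nu/\lambda$, this proves the claim. ∎
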